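\documentclass[12pt]{article}
\usepackage{amssymb,amsmath}
\usepackage{enumerate}
\usepackage[margin=2.7cm]{geometry}
\usepackage[colorlinks=true,urlcolor=blue,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}[prop]{Lemma}
\newtheorem{remark}[prop]{Remark}
\newenvironment{Proof}{\removelastskip\par\medskip
\noindent{\em Proof.} \rm}{\penalty-20\null\hfill$\square$\par\medbreak}
\newcommand{\ind}{\mathbf{1}}
\allowdisplaybreaks

\title{Threshold rules for selling at the ultimate maximum
under regime switching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We minimize the expected ratio of the ultimate maximum of an asset price to its
selling price, on a finite horizon, for a geometric Brownian motion modulated by
an observable finite Markov chain. We prove that the stopping set is the region
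above a boundary function in every two-regime model, whatever the signs of the
drifts. The same holds for any number of regimes if all drifts are nonnegative,
or if no drift exceeds the corresponding variance. In these three cases the
boundary functions, which may be infinite, are continuous before maturity, and
they are locally Lipschitz where they are finite and larger than one. Liu and
Privault obtained continuity for nonnegative drifts, and stated the threshold
form for all models. We show that this form can fail with three regimes, even
when the drift-to-variance ratios are arbitrarily close to $[0,1]$.
\end{abstract}

\section{Introduction}

In the regime-switching models that go back to Hamilton~\cite{hamilton}, the
drift and the volatility of an asset depend on a Markov chain which describes
the state of the market. The basic example alternates between a bull regime with
positive drift and a bear regime with negative drift. Optimal stopping in such
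models is treated for instance by Buffington and Elliott~\cite{buffington},
Guo and Zhang~\cite{guozhang}, and Le and Wang~\cite{lewang}. For the general
theory we use Peskir and Shiryaev~\cite{peskir}.

\medskip

Optimal prediction of the ultimate maximum was initiated by Graversen, Peskir and
Shiryaev~\cite{gps}, and was applied to the sale of a stock by Shiryaev, Xu and
Zhou~\cite{sxz} and du Toit and Peskir~\cite{dutoit}. For a geometric Brownian
motion with $0<\mu<\sigma^2$, the expected ratio of the ultimate maximum to the
selling price is minimized by a threshold rule~\cite{dutoit}: one sells when the
ratio of the running maximum to the current price reaches a boundary function.
Mijatovi\'c, Pistorius and Mata~\cite{mpm} obtain rules of this kind for
spectrally negative L\'evy models with an exponential horizon.

\medskip

The closest work to ours is that of Liu and Privault~\cite{lp}, who consider $m$
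regimes with drifts $\mu_j$ and volatilities $\sigma_j$. Their Proposition~3.2
states, for arbitrary drifts, that the stopping set has the threshold form
\begin{equation}\label{threshold}
 D=\{(t,x,j)\ :\ x\ge b_D(t,j)\},
\end{equation}
where $x$ is the ratio just mentioned and $j$ is the regime. For nonnegative
drifts they deduce monotonicity and continuity of $b_D$, and a Volterra type
equation. For drifts of mixed signs the only further study known to us is the
numerical one in \cite{lp2}, which takes \eqref{threshold} from \cite{lp}.
However, the proof of \eqref{threshold} in \cite{lp} has a gap,
cf.\ Remark~\ref{gap}, and the statement turns out to be false in general.

\medskip

In Proposition~\ref{main} we prove \eqref{threshold} under any one of the
following conditions:
\begin{enumerate}[(a)]
\item $m\le2$, with arbitrary drifts, volatilities and switching rates;
\item $\mu_j\ge0$ for all $j$;
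\item $\mu_j\le\sigma_j^2$ for all $j$.
\end{enumerate}
Conditions (a) and (c) allow mixed signs. In Proposition~\ref{counter} we
construct, for every $\varepsilon>0$, a three-regime model with
$-\varepsilon\le\mu_j/\sigma_j^2\le1+\varepsilon$ in which, at some time and in
some regime, one should sell at the running maximum but keep the asset after a
large fall. So the bound on $m$ in (a) and the bounds on $\mu_j/\sigma_j^2$ in
(b) and (c) are best possible. We do not claim that they are necessary for an
individual model.

\medskip

In Proposition~\ref{regular} we show that under (a), (b) or (c) the functions
$b_D(\cdot,j)$ are continuous from $[0,T)$ to $[1,\infty]$, and locally Lipschitz
where $1<b_D<\infty$. The continuity arguments of \cite{dutoit} and \cite{lp}
rest on monotonicity in time. That property can fail under (c), as we prove in
Proposition~\ref{special} with three regimes; non-monotone boundaries had been
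observed numerically in \cite{lp2}. The same proposition gives, for two regimes
with $\mu_1>\sigma_1^2$ and $\mu_2<0$, the exact set of times at which a sale can
be optimal. In Proposition~\ref{volterra} we extend the Volterra type equation of
\cite{lp} to the three cases, without addressing uniqueness.

\medskip

The difficult case is (a) with $\mu_1>\sigma_1^2$ and $\mu_2<0$. There we
integrate out the sojourns in the bull regime, which leaves one running reward.
For short horizons we show by a reflection argument that this reward decreases in
$x$. For long horizons we show that the reward divided by $x$ decreases, by an
argument modeled on Garsia's proof~\cite{garsia} of the maximal ergodic theorem.
The two ranges of horizons always cover all cases.

\medskip

Section~\ref{s2} sets up the problem, and Section~\ref{s3} deals with the shape
of the stopping set. Section~\ref{s4} collects local estimates on the value
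function, which are applied to the boundary functions in Section~\ref{s5}.

\section{Problem formulation}\label{s2}

Let $(\beta_t)$ be a Markov chain on ${\cal M}=\{1,\dots,m\}$ with generator
$Q=(q_{ji})$, put $q_j=-q_{jj}\ge0$, and let $(B_t)$ be an independent Brownian
motion. Stopping times refer to the usual augmentation $({\cal F}_t)$ of the
filtration of $(\beta,B)$. The price satisfies
$$
 dY_t=\mu_{\beta_t}Y_t\,dt+\sigma_{\beta_t}Y_t\,dB_t,
 \qquad \mu_j\in\mathbb R,\quad \sigma_j>0,
$$
and we write $d_j=\mu_j-\sigma_j^2/2$ and $\hat Y_{t,s}=\max_{t\le r\le s}Y_r$.
As in \cite{lp}, the minimization of $E[\hat Y_{0,T}/Y_\tau]$ from time $t$ on,
given $\hat Y_{0,t}/Y_t=x\ge1$ and $\beta_t=j$, has the value
$$
 V(t,x,j)=\inf_{t\le\tau\le T}
 E\Big[\frac{(xY_t)\vee\hat Y_{t,T}}{Y_\tau}\ \Big|\ \beta_t=j\Big].
$$
Let $G(t,x,j)$ be the same expectation for $\tau=t$. The stopping set and its
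boundary functions are
$$
 D=\{V=G\}\subset[0,T]\times[1,\infty)\times{\cal M},\qquad
 b_D(t,j)=\inf\{x\ge1:(t,x,j)\in D\},
$$
with $\inf\emptyset=\infty$.

\medskip

The proofs use the variables $s=T-t$ and $z=\log x$. Let $P_j$ be the law with
$\beta_0=j$ and $Y_0=1$, and set
$$
 \xi_r=\log Y_r,\qquad S_r=\max_{0\le v\le r}\xi_v,\qquad
 Z_r=Z_r^z=(z\vee S_r)-\xi_r .
$$
For all $s,z\ge0$ define
$$
 g_j(s,z)=E_j[e^{z\vee S_s}],\qquad p_j(s,z)=P_j(S_s\le z),\qquad
 u_j(s,z)=\sup_{\tau\le s}E_j\big[e^{z\vee S_s}(1-e^{-\xi_\tau})\big].
$$
By time homogeneity $G=g$ and $G-V=u\ge0$, so that $D$ corresponds to $\{u=0\}$.
The variable $\sup_{r\le s}|\xi_r|$ has exponential moments of all orders, which
provides the integrability needed below. The letter $C$ denotes constants which
are uniform for $s$ in bounded sets.

\begin{lemma}\label{basic}
The function $g_j$ is continuous and nondecreasing in each variable, and $p_j$ is
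continuous except at the origin. For $s>0$ we have $p_j(s,0)=0$ and
\begin{equation}\label{gz}
 \partial_zg_j=e^zp_j,\qquad
 g_j-\partial_zg_j=E_j\big[e^{S_s}\ind_{\{S_s>z\}}\big]>0 .
\end{equation}
On $(0,\infty)^2$ both functions are smooth, $\partial_zp_j>0$, and
\begin{equation}\label{gpde}
 \partial_sg_j=\frac{\sigma_j^2}{2}e^z\partial_zp_j
 +\mu_j(g_j-\partial_zg_j)+\sum_iq_{ji}g_i .
\end{equation}
\end{lemma}
\begin{Proof}
Given the chain, $\xi$ is a deterministic time change of a Brownian motion with
bounded drift. By Girsanov's theorem, for $s>0$ the variables $S_s$ and $Z_s$
have no atoms and $S_s$ is unbounded. The assertions up to \eqref{gz} follow by
dominated convergence.

Conditioning on the first jump of $\beta$ gives Duhamel's formula for $p_j$, with
the semigroup of $z-d_jr-\sigma_jB_r$ killed at $0$. Hence $p$ is a bounded
distributional solution on $(0,\infty)^2$ of
\begin{equation}\label{ppde}
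 \partial_sp_j=\frac{\sigma_j^2}{2}\partial_z^2p_j-d_j\partial_zp_j
 +\sum_iq_{ji}p_i ,
\end{equation}
and it is smooth by repeated use of the interior estimates for the heat equation.
The function $v=\partial_zp_j\ge0$ satisfies
$\partial_sv\ge\frac12\sigma_j^2\partial_z^2v-d_j\partial_zv-q_jv$. If it
vanished at $(s,z)$, the strong maximum principle would give
$v(s,\cdot)\equiv0$, whereas $p_j(s,\cdot)$ increases from $0$ to $1$.

Finally, $1-p$ has Gaussian decay in $z$, locally uniformly in $s>0$, and so do
its derivatives by the same interior estimates. We may thus differentiate
$g_j=e^z+\int_z^\infty e^y(1-p_j(s,y))\,dy$ under the integral. Inserting
\eqref{ppde} and integrating by parts yields \eqref{gpde}.
\end{Proof}

The running reward for postponing the sale is
$$
 h_j=\mu_jg_j-\sigma_j^2e^zp_j ,
$$
which is the function $-\mathbb LG$ of \cite[Lemma~4.3]{lp}. We have
$|h_j|\le Ce^z$ and, by \eqref{gz},
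\begin{equation}\label{hpos}
 h_j(s,z)>0\quad\text{if }\mu_j\ge\sigma_j^2\text{ and }s>0 .
\end{equation}
The next identity is also used in \cite{lp}. We include a short proof.

\begin{lemma}\label{lagrange}
For every stopping time $\tau\le s$,
$$
 E_j\big[e^{z\vee S_s}(1-e^{-\xi_\tau})\big]
 =E_j\int_0^\tau h_{\beta_r}(s-r,Z_r)\,dr .
$$
\end{lemma}
\begin{Proof}
The process
$\Lambda_r=E_j[e^{z\vee S_s}\mid{\cal F}_r]=Y_r\,g_{\beta_r}(s-r,Z_r)$ is a
square-integrable martingale, and the left-hand side equals
$\Lambda_0-E_j[\Lambda_\tau/Y_\tau]$. The bracket $\langle\Lambda,B\rangle$ is
absolutely continuous. On the open set $\{r\in(0,s):Z_r>0\}$, which has full
measure, It\^o's formula identifies its density as $\sigma Y(g-\partial_zg)$.
Since $d(1/Y)=Y^{-1}((\sigma^2-\mu)\,dr-\sigma\,dB)$, the drift of $\Lambda/Y$ is
$(\sigma^2-\mu)g-\sigma^2(g-\partial_zg)=-h$.
\end{Proof}

The function $u$ is continuous by Lemma~\ref{lip} below. The general theory
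\cite[Theorem~2.2 and Corollary~2.9]{peskir} then shows that
$\tau_D=\inf\{r:u_{\beta_r}(s-r,Z_r)=0\}\le s$ is optimal, and that
\begin{equation}\label{snell}
 u_{\beta_r}(s-r,Z_r)+\int_0^rh_{\beta_v}(s-v,Z_v)\,dv,\qquad 0\le r\le s,
\end{equation}
is a supermartingale, and a martingale when stopped at $\tau_D$.

\section{Stopping set and boundary functions}\label{s3}

We begin with the main result. The lemmas on which it relies are proved at the
end of this section.

\begin{prop}\label{main}
Assume that {\rm(a)} $m\le2$, or {\rm(b)} $\mu_j\ge0$ for all $j$, or
{\rm(c)} $\mu_j\le\sigma_j^2$ for all $j$. Then
$$
 D=\{(t,x,j)\in[0,T]\times[1,\infty)\times{\cal M}\ :\ x\ge b_D(t,j)\},
$$
and from time $t$ on it is optimal to sell at the first time $r\ge t$ at which
$\hat Y_{0,r}/Y_r\ge b_D(r,\beta_r)$.
\end{prop}
\begin{Proof}
As $u$ is continuous and nonnegative, it suffices to show for each $s>0$ and $j$
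that either $u_j(s,\cdot)>0$, or $z\mapsto e^{-\pi z}u_j(s,z)$ is nonincreasing
for some $\pi\in\{0,1\}$. On $(0,\infty)^2$ we have
\begin{align}
 h_j-\partial_zh_j&=\mu_j(g_j-\partial_zg_j)+\sigma_j^2e^z\partial_zp_j,
 \label{h1}\\
 e^{-z}\partial_zh_j&=(\mu_j-\sigma_j^2)p_j-\sigma_j^2\partial_zp_j .
 \label{h0}
\end{align}
Thus $\partial_z(e^{-z}h_j)<0$ for all $j$ under (b), and $\partial_zh_j<0$ for
all $j$ under (c). Lemmas~\ref{lagrange} and \ref{propag} settle these two cases.

If $m\le2$ and neither (b) nor (c) holds, we can label the regimes so that
\begin{equation}\label{bullbear}
 m=2,\qquad \alpha:=\mu_1-\sigma_1^2>0,\qquad \mu_2<0 .
\end{equation}
Let $\eta=s\wedge\inf\{r:\beta_r=2\}$, and define
\begin{gather*}
 \ell(s,z)=E_1\big[e^{z\vee S_s}(1-e^{-\xi_\eta})\big],\qquad f=h_2+q_2\ell,\\
 w_j(s,z)=\sup_{\tau\le s}E_j\int_0^\tau f(s-r,Z_r)\ind_{\{\beta_r=2\}}\,dr .
\end{gather*}
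By Lemma~\ref{reduce} we have $u_1>0$ for $s>0$, and $u_2=w_2$. Put
\begin{equation}\label{chi}
 \chi(s)=q_2E_1[1-e^{-\xi_\eta}]=q_2E_1[1-e^{-\alpha\eta}]
 =\frac{q_2\alpha}{q_1+\alpha}\big(1-e^{-(q_1+\alpha)s}\big),
\end{equation}
which is nondecreasing in $s$, and
\begin{equation}\label{lambda}
 \lambda=\frac{d_1-d_2}{(\sigma_2^2-\sigma_1^2)^+}\in(0,\infty],\qquad
 c^*=\min(\sigma_2^2-\mu_2,\ \lambda\sigma_2^2).
\end{equation}
Since $d_2<0<d_1$, we have $c^*>-d_2$. Hence the open intervals
$$
 I_0=\{s>0:\chi(s)<c^*\},\qquad I_1=\{s>0:\chi(s)>-d_2\}
$$
cover $(0,\infty)$. Lemmas~\ref{long} and \ref{short} show that
\begin{equation}\label{fmono}
 \partial_z(e^{-\pi z}f)<0\quad\text{on }I_\pi\times(0,\infty),
 \qquad \pi=0,1 .
\end{equation}
We conclude by Lemma~\ref{propag} with $\psi_1=0$, $\psi_2=f$ and
$\pi(s)=\ind_{I_1}(s)$.
\end{Proof}

\begin{prop}\label{counter}
For every $\varepsilon>0$ there is a model with $m=3$, $T=1$ and
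$-\varepsilon\le\mu_j/\sigma_j^2\le1+\varepsilon$ for all $j$, such that
$(0,1,2)\in D$ while $(0,x,2)\notin D$ for all large $x$.

Consequently, given an interval $J\subset\mathbb R$, the form \eqref{threshold}
holds for every model whose ratios $\mu_j/\sigma_j^2$ lie in $J$ if and only if
$J\subset[0,\infty)$ or $J\subset(-\infty,1]$.
\end{prop}
\begin{Proof}
We may assume $\varepsilon\le1$. Let regimes $1$ and $3$ be absorbing, let
$q_{21}=q_{23}=1$, and for $\alpha\in[0,\varepsilon]$ and $N\ge1$ take
\begin{equation}\label{example}
 (\mu_1,\sigma_1^2)=(1+\alpha,1),\quad
 (\mu_2,\sigma_2^2)=(-\varepsilon N^{-3/2},N^{-3/2}),\quad
 (\mu_3,\sigma_3^2)=(0,N^2).
\end{equation}
In this proof $s\le1$, and constants do not depend on $N$. Under $P_3$ the price
is a martingale. Using it as a density, we find that $e^yP_3(S_s>y)$ is the
probability that $B_v+v/2$ reaches $y$ before time $N^2s$. Integration in $y$
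gives
$$
 g_3(s,0)=1+E\Big[\max_{v\le N^2s}(B_v+v/2)\Big]\in[N^2s/2,\ 2+N^2s].
$$
Splitting the maximum at the first jump of the chain, we get
$$
 \int_0^se^{(\mu_2-2)r}g_3(s-r,0)\,dr\le g_2(s,0)
 \le C+\int_0^s(g_1+g_3)(s-r,0)\,dr ,
$$
and therefore, for some $c>0$,
\begin{equation}\label{g2bounds}
 cN^2s^2\le g_2(s,0)\le C(1+N^2s^2).
\end{equation}
Now $u_3=0$ because $h_3\le0$, and $u_1\le g_1\le Ce^z$. The function
$\phi_2=h_2+u_1+u_3$ of \eqref{phi} below thus satisfies
$$
 \phi_2(s,z)\le Ce^z-c\varepsilon N^{1/2}s^2 .
$$
In particular $u_2\le Ce^z$, by \eqref{frozen} with $\tau=\tau_0$. So on
$[\frac12,1]\times[0,\frac12]$ the function $u_2$ stays bounded as $N\to\infty$,
while $\phi_2$ tends uniformly to $-\infty$. Lemma~\ref{local}(iii) with
$\delta=1/2$, whose constant $C_\delta$ is bounded in $N$, gives
\begin{equation}\label{sellatmax}
 u_2(1,0)=0\quad\text{for all large }N .
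\end{equation}

Take $\alpha=\varepsilon$ and $\tau=1\wedge\inf\{r:\beta_r=3\}$, and let $\Theta$
be the time spent in regime $1$ during $[0,1]$. Conditioning on the chain, we
obtain
$$
 \liminf_{z\to\infty}e^{-z}u_2(1,z)\ge1-E_2[e^{-\xi_\tau}]
 \ge1-e^{2N^{-3/2}}E_2[e^{-\varepsilon\Theta}].
$$
The last expectation is less than $1$ and independent of $N$, so the right-hand
side is positive for large $N$. This proves the first assertion. The second one
follows from it and from Proposition~\ref{main}, since an interval contained in
neither half-line contains some $[-\varepsilon,1+\varepsilon]$.
\end{Proof}

\begin{remark}\label{gap}\rm
Proposition~\ref{counter} contradicts Proposition~3.2 of \cite{lp}. The proof
given there starts from the vanishing of the right derivative of $V-G$ in $x$ at
a point of $D$, and infers that $V-G$ vanishes on an interval to the right of
that point. This inference is not valid, which is why we have also proved
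case~(b).
\end{remark}

We turn to the lemmas used for Proposition~\ref{main}. The first one transfers
monotonicity from a running reward to its value function.

\begin{lemma}\label{propag}
Let $\pi:(0,s]\to\{0,1\}$ be nondecreasing. For $j\in{\cal M}$ let $\psi_j$ be
continuous on $(0,s]\times[0,\infty)$, with $|\psi_j|\le Ce^z$, and suppose that
$e^{-\pi(v)z}\psi_j(v,z)$ is nonincreasing in $z$ for all $v$. Then
$$
 z\longmapsto e^{-\pi(s)z}\sup_{\tau\le s}
 E_j\int_0^\tau\psi_{\beta_r}(s-r,Z_r^z)\,dr
$$
is nonincreasing.
\end{lemma}
\begin{Proof}
Let $z<z'$ and $\Psi_r=\psi_{\beta_r}(s-r,Z_r^{z'})$. Let $\tau$ be optimal for
$z'$; it exists because the gain process is continuous with integrable supremum.
The difference $Z_r^{z'}-Z_r^z=(z'\vee S_r)-(z\vee S_r)$ is nonnegative and
nonincreasing in $r$. Hence
$$
 \kappa_r=\exp\big(-\pi(s-r)(Z_r^{z'}-Z_r^z)\big),\qquad 0\le r<s,
$$
is adapted, nondecreasing and at most $1$. By assumption
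$\psi_{\beta_r}(s-r,Z_r^z)\ge\kappa_r\Psi_r$. With the stopping times
$\rho_c=\tau\wedge\inf\{r:\kappa_r>c\}$, Fubini's theorem gives
$$
 E_j\int_0^\tau\kappa_r\Psi_r\,dr
 =\kappa_0E_j\int_0^\tau\Psi_r\,dr
 +\int_{\kappa_0}^1\Big(E_j\int_{\rho_c}^\tau\Psi_r\,dr\Big)dc .
$$
The last term is nonnegative, because $\rho_c$ cannot do better than $\tau$.
Since $\kappa_0=e^{-\pi(s)(z'-z)}$, the claim follows.
\end{Proof}

For the rest of this section we assume \eqref{bullbear}. By dominated
convergence, $\ell$ and
\begin{equation}\label{ellz}
 \partial_z\ell(s,z)=e^zE_1\big[\ind_{\{S_s\le z\}}(1-e^{-\xi_\eta})\big]
\end{equation}
are jointly continuous for $s>0$, and, uniformly for $s$ in bounded sets,
\begin{equation}\label{flimit}
 \lim_{z\to\infty}e^{-z}f(s,z)=\chi(s)+\mu_2-\sigma_2^2 .
\end{equation}

\begin{lemma}\label{reduce}
We have $u_1=\ell+w_1$ and $u_2=w_2$, with $w_1\ge0$ and $\ell>0$ for $s>0$.
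\end{lemma}
\begin{Proof}
By Lemma~\ref{lagrange} and \eqref{hpos},
$\ell(s,z)=E_1\int_0^\eta h_1(s-r,Z_r)\,dr>0$. Given a stopping time $\tau\le s$,
let $\bar\tau=s\wedge\inf\{r\ge\tau:\beta_r=2\}$. Since $h_1>0$, replacing $\tau$
with $\bar\tau$ does not decrease the reward.

The time spent in regime $1$ before $\bar\tau$ consists of the sojourns which
start in $[0,\tau]$, cut at time $s$. By the strong Markov property, a sojourn
starting at time $r$ has conditional mean reward $\ell(s-r,Z_r)$. New sojourns
start at rate $q_2\ind_{\{\beta_{r-}=2\}}$. Hence
$$
 E_j\int_0^{\bar\tau}h_{\beta_r}(s-r,Z_r)\,dr
 =\ell(s,z)\ind_{\{j=1\}}
 +E_j\int_0^\tau f(s-r,Z_r)\ind_{\{\beta_r=2\}}\,dr ,
$$
and it remains to take the supremum over $\tau$.
\end{Proof}

The next lemma treats long horizons. As in \cite{garsia}, we compare the maximum
of the whole path with the maximum of the path restarted after its first step,
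which is here a sojourn in regime~$1$.

\begin{lemma}\label{long}
If $\chi(s)>-d_2$, then $\partial_z(e^{-z}f(s,z))<0$ for all $z>0$.
\end{lemma}
\begin{Proof}
$(i)$ The function
$$
 \gamma(s):=E_1[e^{S_s-\xi_\eta}]=g_1(s,0)-\ell(s,0)
$$
is nondecreasing. Indeed, the Markov property gives
$\gamma(s)=E_1[g_2(s-\eta,Z_\eta^0)]$, where we use $g_1(0,\cdot)=g_2(0,\cdot)$
on $\{\eta=s\}$. Let $\mathbf e\le\infty$ be the first holding time of the chain,
so that $\eta=s\wedge\mathbf e$. Time reversal of the Brownian motion, given
$\mathbf e$, yields
$$
 \gamma(s)=E_1\Big[g_2\Big((s-\mathbf e)^+,\
 \max_{r\le s\wedge\mathbf e}(-d_1r-\sigma_1B_r)\Big)\Big],
$$
and $g_2$ is nondecreasing in both variables.

\noindent
$(ii)$ Let $s,z>0$ be arbitrary, and write $x=e^z$ and $M=e^{S_s}$. By
\eqref{ellz},
$$
 \ell-\partial_z\ell=g_1(s,z)-E_1[\Xi],\qquad
 \Xi:=x\ind_{\{M\le x\}}+\frac M{Y_\eta}\ind_{\{M>x\}} .
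$$
Let $\theta=\inf\{r:\xi_r=z\}$. On $\{\theta\ge\eta\}$, a maximum larger than $x$
can only be attained after $\eta$. So $\Xi\le x\vee(\hat Y_{\eta,s}/Y_\eta)$ on
this event, and there
$$
 E_1[\Xi\mid{\cal F}_\eta]\le g_2(s-\eta,z)\le g_2(s,z).
$$
On $\{\theta<\eta\}$ we have $\beta_\theta=1$ and $M=\hat Y_{\theta,s}>x$ almost
surely. So on this event
$E_1[\Xi\mid{\cal F}_\theta]=\gamma(s-\theta)\le\gamma(s)$. It follows that
$$
 \ell-\partial_z\ell\ge g_1(s,z)-\max\big(g_2(s,z),\gamma(s)\big).
$$

\noindent
$(iii)$ By \eqref{h1},
$$
 f-\partial_zf=q_2(\ell-\partial_z\ell)+\mu_2(g_2-\partial_zg_2)
 +\sigma_2^2e^z\partial_zp_2 .
$$
If $\gamma(s)\le g_2(s,z)$, then by $(ii)$ and \eqref{gpde} this is at least
$\partial_sg_2+\frac12\sigma_2^2e^z\partial_zp_2$, where $\partial_sg_2\ge0$.
Otherwise $\ell-\partial_z\ell\ge g_1(s,0)-\gamma(s)=\ell(s,0)$. Since $\mu_2<0$,
\eqref{gz} also gives $\mu_2(g_2-\partial_zg_2)\ge\mu_2g_2(s,0)=h_2(s,0)$, so
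that $f-\partial_zf\ge f(s,0)+\sigma_2^2e^z\partial_zp_2$. In both cases
\begin{equation}\label{key}
 -\partial_z(e^{-z}f)\ge\frac{\sigma_2^2}{2}\partial_zp_2
 +e^{-z}\min(f(s,0),0).
\end{equation}
Integrating over $z\in(0,\infty)$ and using \eqref{flimit}, we find
$$
 \max(f(s,0),0)\ge\chi(s)+\mu_2-\sigma_2^2+\frac{\sigma_2^2}{2}=\chi(s)+d_2 .
$$
If $\chi(s)>-d_2$ this forces $f(s,0)>0$, and \eqref{key} gives the claim.
\end{Proof}

Short horizons are covered by the following lemma. We use the convention
$1/\infty=0$.

\begin{lemma}\label{short}
If $s>0$ and $\chi(s)<c^*$, then $\partial_zf(s,z)<0$ for all $z>0$.
\end{lemma}
\begin{Proof}
Given the chain, $e^{\alpha\eta-\xi_\eta}=\exp(-\sigma_1B_\eta-\sigma_1^2\eta/2)$
is a Girsanov density which lowers the drift of $\xi$ on $[0,\eta]$. It therefore
increases the probability of $\{S_s\le z\}$. By \eqref{ellz}, \eqref{chi} and
Lemma~\ref{delay} below,
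$$
 q_2e^{-z}\partial_z\ell
 \le q_2E_1\big[(1-e^{-\alpha\eta})P_1(S_s\le z\mid\eta)\big]
 \le\chi(s)\big(p_2+\lambda^{-1}\partial_zp_2\big).
$$
Adding \eqref{h0}, we obtain
$$
 e^{-z}\partial_zf\le\big(\chi(s)+\mu_2-\sigma_2^2\big)p_2
 +\big(\lambda^{-1}\chi(s)-\sigma_2^2\big)\partial_zp_2 ,
$$
which is negative by the definition \eqref{lambda} of $c^*$.
\end{Proof}

\begin{lemma}\label{delay}
For $s,z>0$ we have, almost surely,
$$
 P_1(S_s\le z\mid\eta)\le p_2(s,z)+\lambda^{-1}\partial_zp_2(s,z).
$$
\end{lemma}
\begin{Proof}
Fix $r\in[0,s]$, and let $\beta$ start from $2$. We build two other regime paths
on $[0,s]$. The path $\beta'$ follows $\beta$ up to time $s-r$ and then stays in
regime $1$. The path $\beta''$ stays in regime $1$ for a time $r$ and then runs
through $\beta|_{[0,s-r]}$. Let $S$, $S'$, $S''$ be the maxima of the
corresponding log-prices. The law of $S$ is $p_2(s,\cdot)$, and that of $S''$ is
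the law of $S_s$ under $P_1$ given $\eta=r$.

\noindent
$(i)$ Condition on $\beta$, and measure time by the accumulated variance $v$.
Each of the three log-prices becomes
$$
 W_v+k_1v-(k_1-k_2)O(v),\qquad 0\le v\le\Sigma .
$$
Here $W$ is a Brownian motion, $k_j=d_j/\sigma_j^2$ with $k_1>k_2$, the number
$\Sigma$ is the total variance, and $O(v)$ is the part of $[0,v]$ spent in regime
$2$. If $\Sigma_0$ is the variance accumulated by $\beta$ up to $s-r$, then, with
primes for the modified paths,
$$
 \Sigma'=\Sigma''=\Sigma_0+\sigma_1^2r,\qquad
 O''(v)=O\big((v-\sigma_1^2r)^+\big)\le O(v\wedge\Sigma_0)=O'(v).
$$
Using the same $W$ we get $S''\ge S'$. So it suffices to bound $P(S'\le z)$.
If $\sigma_1\ge\sigma_2$, then $\Sigma'\ge\Sigma$ and $O'\le O$ on $[0,\Sigma]$.
Hence $S'\ge S$, and the lemma is proved in that case.

\noindent
$(ii)$ Let $\sigma_1<\sigma_2$, and let $\xi'$ be the log-price for $\beta'$.
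By the choice of $\lambda$, the log-price for $\beta$ can be realized as
$$
 \xi'_t+\Gamma_{A_t},\qquad
 A_t=(\sigma_2^2-\sigma_1^2)\int_0^t\ind_{\{v>s-r,\ \beta_v=2\}}\,dv ,
$$
where $\Gamma$ is an independent Brownian motion with drift $-\lambda$.
Condition on $(\beta,\xi')$, assume $S'\le z$, and let $k(y)$ be the conditional
probability of $\{S>y\}$. For $\varepsilon>0$ let $\rho_\pm$ be the hitting time
of $\pm\varepsilon$ by $\Gamma$, and let $H(v)$ be the conditional probability
that
$$
 \xi'_t+\Gamma_{A_t-v}>z+\varepsilon\quad
 \text{for some $t\le s$ with $A_t\ge v$},
$$
with $H(\infty)=0$. Since $\xi'\le z$, the level $z+2\varepsilon$ can be exceeded
only after $\Gamma$ has hit $\varepsilon$. The strong Markov property at $\rho_+$
and at $\rho_-$ gives
$$
 k(z+2\varepsilon)=\int H(v)\,P(\rho_+\in dv),\qquad
 k(z)\ge\int H(v)\,P(\rho_-\in dv).
$$
The density of $\rho_\pm$ on $(0,\infty)$ is
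$\varepsilon(2\pi v^3)^{-1/2}\exp(-(\varepsilon\pm\lambda v)^2/(2v))$. The ratio
of these two densities is $e^{-2\lambda\varepsilon}$, whence
$k(z+2\varepsilon)\le e^{-2\lambda\varepsilon}k(z)$. Averaging over
$\{S'\le z\}$ yields
$$
 P(z<S\le z+2\varepsilon)\ge(1-e^{-2\lambda\varepsilon})P(S'\le z<S).
$$
Dividing by $2\varepsilon$ and letting $\varepsilon\to0$, we conclude that
$\partial_zp_2(s,z)\ge\lambda\big(P(S'\le z)-p_2(s,z)\big)$.
\end{Proof}

\section{Continuity lemmas}\label{s4}

The first two lemmas of this section hold for all coefficients and do not depend
on Section~\ref{s3}.

\begin{lemma}\label{lip}
The function $u_j$ is locally Lipschitz on $(0,\infty)\times[0,\infty)$, and
$0\le u_j\le Cse^z$. In particular it is continuous on $[0,\infty)^2$.
\end{lemma}
\begin{Proof}
The bound follows from Lemma~\ref{lagrange}. Let $n$ be the number of jumps of
$\beta$ in $[0,1]$, and put
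$$
 L_s=s^n\exp\Big((1-s)\int_0^1q_{\beta_v}\,dv\Big),\qquad
 \xi^{(s)}_r=s\int_0^rd_{\beta_v}\,dv+\sqrt s\int_0^r\sigma_{\beta_v}\,dB_v .
$$
The density $L_s$ changes the generator of $\beta$ on $[0,1]$ to $sQ$ and does
not affect $B$. Rescaling time therefore gives
$$
 u_j(s,z)=\sup_{\tau\le1}E_j\Big[L_s\,
 \exp\Big(z\vee\max_{r\le1}\xi^{(s)}_r\Big)\big(1-e^{-\xi^{(s)}_\tau}\big)\Big].
$$
On a compact rectangle in $(0,\infty)\times[0,\infty)$, the integrand is
Lipschitz in $(s,z)$ with a constant at most
$C\exp(Cn+C\sup_{r\le1}|\xi_r|)$. This bound is integrable and does not depend on
$\tau$.
\end{Proof}

We now freeze the regime $j$. Let $\bar Z$ be defined as $Z$, with $\xi_r$
replaced by $d_jr+\sigma_jB_r$, and set
\begin{equation}\label{phi}
 \phi_j=h_j+\sum_{i\ne j}q_{ji}u_i,\qquad
 \tau_0=\inf\{r:u_j(s-r,\bar Z_r)=0\}\le s .
\end{equation}
Let $\tau\le s$ be a stopping time of $B$. Stopping \eqref{snell} at $\tau$ or at
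the first jump of $\beta$, whichever comes first, we obtain
\begin{equation}\label{frozen}
 u_j(s,z)\ge E\Big[e^{-q_j\tau}u_j(s-\tau,\bar Z_\tau)
 +\int_0^\tau e^{-q_jr}\phi_j(s-r,\bar Z_r)\,dr\Big],
\end{equation}
with equality if $\tau\le\tau_0$.

\begin{lemma}\label{local}
Let $s,\delta>0$ and $z\ge0$, and define
$$
 \rho=\delta\wedge\inf\{r:|\bar Z_r-z|\ge\delta\},\qquad
 \tau=\rho\wedge\tau_0,\qquad
 C_\delta=\frac{\sigma_j^2}{\delta^2}+\frac{1+2|d_j|}{\delta}.
$$
\begin{enumerate}[(i)]
\item We have $P(\tau=\rho)\le C_\delta E[\tau]$.
\item If $\phi_j(s,z)>0$, then $u_j(s,z)>0$.
\item Suppose that, for some $\kappa\ge0$, we have $u_j\le\kappa$ and
$\phi_j\le-\kappa C_\delta e^{q_j\delta}$ at all points
$(s',z')\in(0,s]\times[0,\infty)$ with $s-s'\le\delta$ and $|z'-z|\le\delta$.
Then $u_j(s,z)=0$.
\end{enumerate}
\end{lemma}
\begin{Proof}
In It\^o's formula for $(\bar Z-z)^2$ the reflection at $0$ contributes a
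nonpositive term, so
$E[(\bar Z_\tau-z)^2]\le(\sigma_j^2+2\delta|d_j|)E[\tau]$. Since
$\ind_{\{\tau=\rho\}}\le(\bar Z_\tau-z)^2/\delta^2+\tau/\delta$, this proves (i).
For (ii), apply \eqref{frozen} at time $\rho$ with $\delta$ small, and use the
continuity of $\phi_j$. For (iii), note that $u_j(s-\tau,\bar Z_\tau)=0$ unless
$\tau=\rho$. The equality in \eqref{frozen} then gives
$u_j(s,z)\le\kappa P(\tau=\rho)-\kappa C_\delta E[\tau]\le0$.
\end{Proof}

The last lemma is a probabilistic form of the directional monotonicity argument
for obstacle problems, cf.\ \cite[Chapter~4]{psu}. Probabilistic proofs of
Lipschitz regularity for stopping boundaries of diffusions, without monotonicity
in time, are due to De Angelis and Stabile~\cite{das}.

\begin{lemma}\label{cone}
Assume {\rm(a)}, {\rm(b)} or {\rm(c)}, and let $\mu_j<\sigma_j^2$. Every point of
$(0,\infty)^2$ has a neighborhood $\cal U$ and a constant $K$ such that, for
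$(s,z)$ and $(s',z')$ in $\cal U$,
$$
 u_j(s,z)=0\ \text{ and }\ z'-z\ge K|s'-s|
 \quad\Longrightarrow\quad u_j(s',z')=0 .
$$
\end{lemma}
\begin{Proof}
We claim that there are $\pi\in\{0,1\}$, $c>0$, and a closed square
${\cal R}\subset(0,\infty)^2$ centered at the given point, such that
\begin{equation}\label{strict}
 e^{-\pi y}u_j(s,z+y)\le u_j(s,z),\qquad
 e^{-\pi y}\phi_j(s,z+y)\le\phi_j(s,z)-cy
\end{equation}
whenever $y\ge0$ and both points lie in $\cal R$.

Take $\pi=1$ under (b), and $\pi=0$ under (c). By the proof of
Proposition~\ref{main}, every $e^{-\pi z}u_i$ is nonincreasing in $z$, while
$\partial_z(e^{-\pi z}h_j)$ is continuous and negative. This gives
\eqref{strict}. Under \eqref{bullbear} we have $j=2$, and Lemma~\ref{reduce}
shows that $u_2=w_2$ and $\phi_2=f+q_2w_1$. Choose $\pi$ and $\cal R$ with
${\cal R}\subset I_\pi\times(0,\infty)$. For $s\in I_\pi$ both functions
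$e^{-\pi z}w_i$ are nonincreasing in $z$. This follows from Lemma~\ref{propag},
applied with the exponent $\ind_{I_1}$ if $\pi=1$, and with the exponent $0$ on
$(0,s]\subset I_0$ if $\pi=0$. Now \eqref{strict} follows from \eqref{fmono} and
the continuity of $\partial_zf$.

Let $4\delta$ be the side of $\cal R$, and let $\cal U$ be the concentric square
of side $2\delta$. By Lemmas~\ref{basic} and \ref{lip}, $u_j$ and $\phi_j$ are
Lipschitz in $s$ on $\cal R$, say with constant $L$. Put
$K=L(1+C_\delta e^{q_j\delta})/c$. Consider two points of $\cal U$ with
$y:=z'-z\ge K\varepsilon$, where $\varepsilon=|s'-s|$, and take $\rho$ and $\tau$
as in Lemma~\ref{local} for the starting point $(s',z')$.

Up to time $\rho$, the frozen processes started from the two points stay in
$\cal R$, are not reflected, and differ by $y$. With this $\tau$, relation
\eqref{frozen} is an equality at $(s',z')$ and an inequality at $(s,z)$. The
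terminal term for $(s',z')$ vanishes unless $\tau=\rho$. Hence, by \eqref{strict}
and Lemma~\ref{local}(i),
$$
 e^{-\pi y}u_j(s',z')-u_j(s,z)
 \le L\varepsilon P(\tau=\rho)-(cy-L\varepsilon)e^{-q_j\delta}E[\tau]\le0 ,
$$
which proves the lemma.
\end{Proof}

\section{Solution of the free boundary problem}\label{s5}

We write $\zeta_j(s)=\inf\{z\ge0:u_j(s,z)=0\}$ for $s\ge0$, so that
$b_D(t,j)=\exp\zeta_j(T-t)$.

\begin{prop}\label{regular}
Assume {\rm(a)}, {\rm(b)} or {\rm(c)} of Proposition~\ref{main}, and let
$j\in{\cal M}$.
\begin{enumerate}[(i)]
\item If $\mu_j\ge\sigma_j^2$, then $b_D(t,j)=\infty$ for all $t<T$.
\item If $\mu_j<\sigma_j^2$, then $b_D(\cdot,j)$ is continuous from $[0,T]$ to
$[1,\infty]$, with $b_D(T,j)=1$. It is locally Lipschitz on
$\{t\in[0,T):1<b_D(t,j)<\infty\}$.
\end{enumerate}
\end{prop}
\begin{Proof}
Assertion (i) follows from \eqref{hpos} and Lemma~\ref{local}(ii). We prove (ii).

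\noindent
\emph{Continuity before maturity.} As $\{u_j=0\}$ is closed, $\zeta_j$ is lower
semicontinuous. Let $s>0$ and $\zeta_j(s)<z<\infty$. Then $u_j(s,z)=0$ by
Proposition~\ref{main}, and Lemma~\ref{cone} gives $\zeta_j(s')\le z+K|s'-s|$ for
$s'$ near $s$. So $\zeta_j$ is also upper semicontinuous at $s$.

\noindent
\emph{Lipschitz bound.} Let $s_0>0$ and $0<\zeta_j(s_0)<\infty$, and apply
Lemma~\ref{cone} at $(s_0,\zeta_j(s_0))$. For $s,s'$ near $s_0$, the points
$(s,\zeta_j(s))$ and $(s',\zeta_j(s)+K|s'-s|)$ lie in $\cal U$ by continuity.
Hence $\zeta_j(s')\le\zeta_j(s)+K|s'-s|$, and $s$ and $s'$ can be exchanged.

\noindent
\emph{Continuity at maturity.} We have $\zeta_j(0)=0$. Fix $z>0$. As $s\to0$ we
have $u_j(s,z')\to0$ and $\phi_j(s,z')\to(\mu_j-\sigma_j^2)e^{z'}<0$, uniformly
in $z'\in[z/2,3z/2]$. Lemma~\ref{local}(iii) with $\delta=z/2$ shows that
$\zeta_j(s)\le z$ for small $s$.
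\end{Proof}

\subsubsection*{Particular exercise strategies}

With mixed signs, even a regime with negative drift can have an infinite or a
non-monotone boundary.

\begin{prop}\label{special}
\begin{enumerate}[(i)]
\item Let $m=2$, $\alpha=\mu_1-\sigma_1^2>0$ and $\mu_2<0$. For $t<T$ we have
$b_D(t,1)=\infty$, and $b_D(t,2)=\infty$ if and only if
$$
 \frac{q_2\alpha}{q_1+\alpha}\big(1-e^{-(q_1+\alpha)(T-t)}\big)
 \ge\sigma_2^2-\mu_2 .
$$
\item There is a three-regime model satisfying {\rm(c)} in which
$b_D(0,2)=b_D(T,2)=1$, while $b_D(t,2)>1$ for some $t\in(0,T)$.
\end{enumerate}
\end{prop}
\begin{Proof}
$(i)$ Regime $1$ is covered by Proposition~\ref{regular}. The displayed condition
reads $\chi(s)\ge\sigma_2^2-\mu_2$. If it holds, then by Lemma~\ref{long} and
\eqref{flimit} the function $e^{-z}f(s,z)$ decreases strictly to a nonnegative
limit. Thus $\phi_2=f+q_2w_1$ is positive at $(s,z)$ for all $z\ge0$, and so is
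$u_2$ by Lemma~\ref{local}(ii).

If it fails, then $f(s',z)\to-\infty$ as $z\to\infty$, uniformly in $s'\le s$, by
\eqref{flimit} and the monotonicity of $\chi$. So on $(0,s]\times[0,\infty)$ the
function $f$ is bounded above, and $w_1$ and $u_2=w_2$ are bounded.
Lemma~\ref{local}(iii) gives $u_2(s,z)=0$ for large $z$.

\noindent
$(ii)$ Take \eqref{example} with $T=1$, $\varepsilon=1$ and $\alpha=0$, so that
(c) holds. By \eqref{sellatmax}, $b_D(0,2)=1$ for large $N$. Let
$S^\pm=\max_{r\le s}(B_r\pm r/2)$. Under $P_1$, the variables $S_s$ and
$S_s-\xi_s$ have the laws of $S^+$ and $S^-$. Since $S^+\ge S^-\ge0$, the choice
$\tau=s$ gives
$$
 u_1(s,0)\ge E[e^{S^+}-e^{S^-}]\ge E[S^+-S^-]=E_1[\xi_s]=s/2 .
$$
Together with \eqref{g2bounds} this yields
$\phi_2(1/N,0)\ge(2N)^{-1}-2CN^{-3/2}$, which is positive for large $N$. By
Lemma~\ref{local}(ii), $b_D(1-1/N,2)>1$.
\end{Proof}

We close with the Volterra type equation. Above the boundary, $-\phi$ is the
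function $\mathbb LV$ of \cite{lp}, so this is the equation of
\cite[Proposition~5.4]{lp}, now under (a) and (c) as well as (b). As in
\cite{lp}, its kernel involves the value function in the other regimes.

\begin{prop}\label{volterra}
Assume {\rm(a)}, {\rm(b)} or {\rm(c)}. Let $x=b_D(t,j)<\infty$, and put
$X_r=((xY_t)\vee\hat Y_{t,r})/Y_r$. Then
$$
 G(t,x,j)=E\Big[X_T+\int_t^T\phi_{\beta_r}(T-r,\log X_r)
 \ind_{\{X_r>b_D(r,\beta_r)\}}\,dr\ \Big|\ \beta_t=j\Big].
$$
\end{prop}
\begin{Proof}
Let $U_r=u_{\beta_r}(s-r,Z_r)$, and abbreviate $h_{\beta_r}(s-r,Z_r)$ to $h$.
Write the supermartingale \eqref{snell} as a martingale minus a predictable
nondecreasing process $\cal K$ with ${\cal K}_0=0$. Since $U\ge0$ and
$U_{\tau_D}=0$,
$$
 U_0=E_j\Big[U_{r\wedge\tau_D}+\int_0^{r\wedge\tau_D}h\,dv\Big]
 \le E_j\Big[U_r+\int_0^rh^+\,dv\Big].
$$
By the Markov property $U+\int h^+$ is a submartingale. This gives the classical
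bound $0\le d{\cal K}\le h^-dr$, cf.\ Jacka~\cite{jacka}, so $\cal K$ is
absolutely continuous.

The martingale property of \eqref{snell} up to $\tau_D$, restarted at rational
times, shows that $d{\cal K}=0$ when $Z_r<\zeta_{\beta_r}(s-r)$. For $s>0$ the
set $\{z>\zeta_i(s)\}$ is open by Proposition~\ref{regular}, and $u_i$ vanishes
on it by Proposition~\ref{main}. There $U$ moves only through the jumps of
$\beta$, so that $d{\cal K}=-\phi_{\beta_r}(s-r,Z_r)\,dr$. The remaining times
form a null set, because $Z_r$ has no atoms.

Now take expectations at time $s$. We have $U_s=0$, and
$E_j\int_0^sh\,dr=g_j(s,z)-E_j[e^{Z_s}]$ by Lemma~\ref{lagrange}. Therefore
$$
 g_j(s,z)-u_j(s,z)=E_j\Big[e^{Z_s}+\int_0^s\phi_{\beta_r}(s-r,Z_r)
 \ind_{\{Z_r>\zeta_{\beta_r}(s-r)\}}\,dr\Big],
$$
and $u_j(s,z)=0$ at $z=\zeta_j(s)$.
\end{Proof}

\end{document}
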